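# The Real-Eigenvalue Order Barrier for Runge–Kutta–Nyström Methods, and Energy Stable Singly Implicit Methods for Linear Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the analogue for second-order equations of the real-pole order barrier of Nørsett and Wolfbrandt (1977, *BIT* v. 17, pp. 200–208). The question is suggested by the block triangular preconditioners of Clines, Howle, and Long (2022). The methods considered are $s$-stage Runge–Kutta–Nyström methods for $u_{tt}=f(t,u)$. For linear wave equations, a real change of stage variables makes the stage system block triangular when the Butcher matrix has only real eigenvalues. We prove that the largest classical order compatible with real eigenvalues is $\lfloor 3s/2\rfloor+1$, against $s+1$ for Runge–Kutta methods. If an even number $\nu\le s$ of nonreal eigenvalues is allowed, the largest order is $\min\{2s,\lfloor(3s+\nu)/2\rfloor+1\}$. We also construct singly implicit methods of order $\lfloor(4s+1)/3\rfloor$, $s\ge2$, that never increase the energy of the unforced linear problem, for any mesh and timestep. This order is optimal among such methods when their eigenvalue is sufficiently large. At the cost of at most one order, the eigenvalue can be taken of size $s^{-2}$, which is the smallest size possible.

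## 1. Introduction

Implicit Runge–Kutta–Nyström (RKN) methods of Gauss type reach order $2s$ with $s$ stages and are unconditionally stable. Their drawback is a coupled system of stage equations. Following work on parabolic problems [14, 19], Clines, Howle, and Long [5] precondition this system by replacing the Butcher matrix $A$ with a triangular matrix $P$. Each Krylov iteration then costs $s$ real elliptic subsolves. Related recent work includes [13, 17, 22].

In this paper we ask how much order must be given up if, after a change of stage variables, we want to take $P=A$ and dispense with the outer iteration.

Let $\mathcal Ku:=-\nabla\cdot(\alpha\nabla u)+\beta u$ with $\alpha>0$ and $\beta\ge0$. Galerkin discretization of the wave or Klein–Gordon equation $u_{tt}=-\mathcal Ku+g$ gives
$$M\ddot u+Fu=g,\tag{1.1}$$
where $M$ is symmetric positive definite and $F$ is symmetric positive semidefinite. With timestep $h_t$, the stage matrix is
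$$\mathcal A_h=I\otimes M+h_t^2A\otimes F .$$
As in Butcher's implementation [3], we may transform $A$ by a similarity. In real Schur form, each real eigenvalue $\gamma$ gives one diagonal block $M+\gamma h_t^2F$, and each conjugate pair gives a coupled block of twice the size. The question is therefore how the order depends on the number of real eigenvalues.

For first-order equations the answer is classical. Real eigenvalues limit the order to $s+1$ [16], and with $\nu$ nonreal eigenvalues the order is at most $s+\nu+1$ [23]. The Nyström methods used in [5] are *indirect*: they come from a Runge–Kutta method with matrix $\hat A$, and $A=\hat A^2$. An indirect method with positive eigenvalues inherits the bound $s+1$.

We know of no corresponding theorem for general RKN methods. Hairer [8] established the barrier $2s$ for unconditionally stable methods. Diagonally implicit methods of low classical order are studied in [11, 21]. The one-step schemes of Baker and Bramble [1], analyzed further in [15], reach order $2s$ with $2s$ real solves. Two-step cosine schemes [2, 4] need only $s$ real solves for order $2s$ on unforced linear problems, but they do not advance the velocity and are not RKN methods.

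Our main result, Theorem 3.1, gives the exact barrier. For an equation of order $\mu\in\{1,2\}$ in time and a matrix $A$ with $r$ real eigenvalues, the classical bound and the new one together read
$$p\le 2s+1-r/\mu .$$
A real eigenvalue thus costs half as much order for a second-order equation. The upper bound needs only the linear test equation, and the methods attaining it have their order on all smooth nonlinear problems. We make no stability claim for these extremal methods. Theorem 4.1 shows that the bound $s+1$ can also be beaten, by a factor tending to $4/3$, with unconditional energy stability and a single positive definite subsolve matrix.

| $s$ | 2 | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|---|
| Indirect, positive eigenvalues (upper bound) | 3 | 4 | 5 | 6 | 7 | 9 | 13 |
| Singly implicit, energy stable (Theorem 4.1) | 3 | 4 | 5 | 7 | 8 | 11 | 16 |
| Real eigenvalues (maximum, Theorem 3.1) | 4 | 5 | 7 | 8 | 10 | 13 | 19 |

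Section 2 reduces the problem to one about three polynomials. Section 3 determines the attainable order, section 4 treats energy stability, and section 5 gives conclusions. The longer technical proofs and two examples are in the appendices.

## 2. Time discretization

For a function $f$ we write $\tilde f(z):=f(-z)$. Eigenvalues and zeros are counted with multiplicity. The symbol $O(z^n)$ refers to $z\to0$, and $y$ always denotes a real number.

### 2.1. Runge–Kutta–Nyström methods

An RKN method for $\ddot u=f(t,u)$ has real coefficients $A\in\mathbb R^{s\times s}$ and $b,b',c\in\mathbb R^s$. One step is
$$k_i=f\Big(t^{n-1}+c_ih_t,\;u^{n-1}+c_ih_t\dot u^{n-1}+h_t^2\sum_ja_{ij}k_j\Big),$$
$$u^n=u^{n-1}+h_t\dot u^{n-1}+h_t^2\sum_ib_ik_i,\qquad \dot u^n=\dot u^{n-1}+h_t\sum_ib_i'k_i .$$
The method has *order $p$* if the local errors in $u$ and $\dot u$ are $O(h_t^{p+1})$ for every smooth $f$. It is *singly implicit with shift $\gamma>0$* if $\gamma$ is the only eigenvalue of $A$.

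We call the method *energy stable* if, for (1.1) with $g=0$ and for all $M$, $F$, and $h_t$, the matrix $\mathcal A_h$ is invertible and $\dot u^TM\dot u+u^TFu$ does not increase. Unlike a bound on the spectral radius, this gives stability for arbitrary step sequences (compare [18]).

### 2.2. A polynomial formulation

Apply the method to $\ddot u=\lambda^2u$, and set $z=\lambda h_t$ and $w=z^2$. One step multiplies $(u,h_t\dot u)^T$ by
$$Z(w)=\begin{pmatrix}1&1\\0&1\end{pmatrix}+w\,(b\;\;b')^T(I-wA)^{-1}(\mathbf 1\;\;c).\tag{2.1}$$
Define $Q(z):=\det(I-z^2A)=\sum_kQ_kz^{2k}$, and define $G$ and $X$ by
$$G+X=Q\,(Z_{11}+Z_{21}/z),\qquad G-X=Q\,(Z_{22}+zZ_{12}).\tag{2.2}$$
In the variables $u\pm\dot u/\lambda$, the numerical and exact propagators are
$$R(z)=\frac1Q\begin{pmatrix}G&X\\ \tilde X&\tilde G\end{pmatrix},\qquad E(z)=\begin{pmatrix}e^z&0\\0&e^{-z}\end{pmatrix}.$$
On the imaginary axis, $\|R\|_2=(|G|+|X|)/|Q|$. By modal decomposition of (1.1), energy stability is therefore equivalent to
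$$Q(iy)>0\quad\text{and}\quad|G(iy)|+|X(iy)|\le Q(iy)\qquad\text{for all }y.\tag{2.3}$$

Call a triple $(Q,G,X)$ of real polynomials *$(s,p)$-admissible* if:

1. $Q$ is even, $Q(0)=1$, $\deg Q\le2s$, $\deg(G+X)\le2s$, and $\deg(G-X)\le2s+1$;
2. $G\tilde G-X\tilde X=Q(H-Q)$ for an even polynomial $H$ of degree at most $2s$;
3. $G-Qe^z=O(z^{p+1})$ and $X=O(z^{p+1})$.

**Theorem 2.1.** *An $s$-stage method of order $p\ge1$ has $p\le2s$, and its triple is $(s,p)$-admissible. Conversely, for $p\ge3$, every $(s,p)$-admissible triple belongs to an $s$-stage method of order $p$ whose $c$ and $b'$ are the Gauss nodes and weights on $[0,1]$.*

The proof is in Appendix A. We will use the identity
$$(Ge^{-z}-Q)(\tilde Ge^z-Q)-\big[G\tilde G-Q(H-Q)\big]=Q\,(H-Ge^{-z}-\tilde Ge^z).\tag{2.4}$$
For an admissible triple it gives
$$H-Ge^{-z}-\tilde Ge^z=O(z^{2p+2}).\tag{2.5}$$
We also use spectral factorization: a real even polynomial that is nonnegative on the imaginary axis equals $X\tilde X$ for some real polynomial $X$.

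## 3. Analysis of the attainable order

**Theorem 3.1.** *Let $s\ge1$, and let $\nu$ be even with $0\le\nu\le s$. Among $s$-stage RKN methods whose matrix $A$ has at most $\nu$ nonreal eigenvalues, the largest order is*
$$\min\Big\{2s,\ \Big\lfloor\frac{3s+\nu}2\Big\rfloor+1\Big\}.$$
*Moreover, singly implicit methods of order $\lfloor(3s+1)/2\rfloor$ exist for every sufficiently large shift.*

Both halves of the proof rest on polynomial interpolation. If $G=\sum_jg_jz^j$, then
$$G(z)e^{-z}=\sum_{n\ge0}\eta(n)\frac{(-z)^n}{n!},\qquad \eta(n):=\sum_j(-1)^jg_j\,n(n-1)\cdots(n-j+1).\tag{3.1}$$
The map $G\mapsto\eta$ is a degree-preserving linear bijection of polynomials. From now on, $m:=\lfloor p/2\rfloor$.

### 3.1. The upper bound

Let $\nu(f)$ be the number of nonreal zeros of a real polynomial $f$. For $a>0$, define a linear operator by $\Lambda_ax^j:=x^j/\Gamma(j+a)$. The first assertion of the next lemma goes back to Laguerre (see [6]).

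**Lemma 3.2.** *Let $f\ne0$ be a real polynomial and $a>0$. Then $\nu(\Lambda_af)\le\nu(f)$, and every nonzero real zero of $\Lambda_af$ has multiplicity at most $\nu(f)+1$.*

*Proof.* Let $L_af:=xf'+af$. This polynomial has the same degree as $f$ and the same multiplicity at $0$. Suppose $f$ has $r$ distinct nonzero real zeros. Each loses one unit of multiplicity in $L_af$. Together with $0$, they bound $r$ open intervals, and Rolle's theorem applied to $|x|^af(x)$ gives a zero of $L_af$ in each interval. Hence $\nu(L_af)\le\nu(f)$.

A real point $x_0\ne0$ with $f(x_0)\neq0$ was counted at most once in this argument. If it is a zero of $L_af$ of multiplicity $\ell$, it follows that
$$\ell-1\le\nu(f).\tag{3.2}$$

By Gauss's product formula for $1/\Gamma$, the polynomial $\Lambda_af$ is a limit of constant multiples of $(L_aL_{a+1}\cdots L_{a+n}f)(x/n)$. Nonreal zeros of the limit persist in nearby polynomials, so $\nu(\Lambda_af)\le\nu(f)$.

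Now let $x_0\ne0$ be a real zero of $\Lambda_af=L_a\Lambda_{a+1}f$ of multiplicity $\ell$. If $\Lambda_{a+1}f(x_0)\ne0$, then (3.2) gives $\ell-1\le\nu(\Lambda_{a+1}f)\le\nu(f)$. Otherwise $x_0$ is a zero of $\Lambda_{a+1}f$ of multiplicity $\ell+1$, and we repeat the argument. The process ends because multiplicities cannot exceed $\deg f$. ∎

Consider a method of order $p$ with at most $\nu$ nonreal eigenvalues, and put $\kappa:=2p-3s-1$. Theorem 2.1 gives $p\le2s$, so it remains to prove $\kappa\le\nu+1$. We may assume $\kappa\ge1$, and then $p>s$.

The polynomial $\eta$ in (3.1) has degree at most $2s+1$. Admissibility and (2.5) give
$$\eta(n)=0\ \ (n\le p\text{ odd}),\qquad \eta(2k)=(2k)!\,Q_k\ \ (0\le k\le m),\qquad \eta(2k)=0\ \ (s<k\le p).$$
These conditions prescribe $\eta$ on the set $\Sigma=\{0,1,\dots,p\}\cup\{2s+2,2s+4,\dots,2p\}$, which has $2s+2+\kappa$ points. The divided difference over $\Sigma$ annihilates $n^l\eta(n)$ for $0\le l<\kappa$. For $k\le m$,
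$$\prod_{n\in\Sigma\setminus\{2k\}}(2k-n)=(-1)^p(-2)^{p-s}\,(2k)!\,(p-2k)!\,\frac{(p-k)!}{(s-k)!}.$$
Consequently,
$$\sum_{k=0}^mk^l\,Q_k\,\frac{(s-k)!}{(p-k)!\,(p-2k)!}=0,\qquad0\le l<\kappa.\tag{3.3}$$

Let $\chi(x):=\det(xI-A)=\sum_kQ_kx^{s-k}$. The duplication formula for $\Gamma$ shows that
$$\Lambda_{p-m+1}\,\Lambda_{p-2m+1/2}\;\chi^{(s-m)}(x)=\frac{2^{p-2m}}{\sqrt\pi}\sum_{k=0}^mQ_k\,\frac{(s-k)!}{(p-k)!\,(p-2k)!}\,(4x)^{m-k}.$$
This polynomial is nonzero because $Q_0=1$. By (3.3), it has a zero of multiplicity at least $\kappa$ at $x=1/4$. Differentiation does not increase the number of nonreal zeros, so two applications of Lemma 3.2 give $\kappa\le\nu(\chi)+1\le\nu+1$. This proves the upper bound.

### 3.2. Methods that attain the bound

**Proposition 3.3.** *Let $s<p<2s$ and $\kappa:=\max\{0,2p-3s-1\}$. For every sufficiently large $\gamma$, there is an $s$-stage method of order $p$ for which $\gamma$ is an eigenvalue of $A$ of multiplicity at least $s-\kappa$.*

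*Proof.* Put $d:=m-\kappa$. The hypotheses imply $p\ge3$ and $1\le d\le m<s$. Let $\Sigma'$ consist of the odd integers in $[1,p]$, the even integers in $[0,2d]$, and the even integers in $[2s+2,2p]$. It has $2p-s+1-\kappa\le2s+2$ elements.

For $0\le k\le d$, let $\eta_k$ be $(2k)!$ times the Lagrange basis polynomial on $\Sigma'$ for the node $2k$. Let $G_k$ correspond to $\eta_k$ under (3.1), and let $H_k$ be the Taylor polynomial of degree $2s$ of $G_ke^{-z}+\tilde G_ke^z$. Then $\deg G_k\le2s+1$. Both $G_k$ and $H_k/2$ have the form $z^{2k}(1+O(z))$, and
$$G_ke^{-z}=\tfrac12H_k+O(z^{p+1}),\qquad H_k-G_ke^{-z}-\tilde G_ke^z=O(z^{2p+2}).\tag{3.4}$$

Introduce the scaled variables $x=\sqrt\gamma\,z$ and $v=-x^2$. For a polynomial $\rho$ of degree at most $\kappa$ with $\rho(0)=1$, set $q_k:=\binom sk\rho(k)$ and
$$Q:=\sum_{k=0}^sq_kv^k,\qquad G:=\sum_{k=0}^dq_k(-\gamma)^kG_k,\qquad H:=\sum_{k=0}^dq_k(-\gamma)^kH_k .$$
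Since $Q=\rho(v\,\partial_v)(1+v)^s$, it is divisible by $(1-\gamma z^2)^{s-\kappa}$.

We choose $\rho$ so that $H/2=Q+O(z^{p+1})$. The coefficients of $v^0,\dots,v^d$ agree automatically. The remaining conditions have the form
$$q_j=\sum_{k\le d}c_{jk}\gamma^{k-j}q_k,\qquad d<j\le m,$$
with $c_{jk}$ independent of $\gamma$. As $\gamma\to\infty$, this linear system for $\rho$ tends to the nonsingular system $\rho(0)=1$, $\rho(d+1)=\dots=\rho(m)=0$. It is therefore solvable for large $\gamma$, and $\rho(k)\to\prod_{j=d+1}^m(1-k/j)$. By (3.4), we now have $G-Qe^z=O(z^{p+1})$, and (2.5) holds.

Coefficientwise in $x$,
$$G\to N,\qquad H\to2N,\qquad Q\to N+(-1)^\kappa T,$$
where $N=\sum_{k=0}^dN_kv^k$ and $T=\sum_{k=m+1}^sT_kv^k$, with all $N_k,T_k>0$. Hence
$$B:=G\tilde G-Q(H-Q)\to T^2 .$$
By (2.4), $B$ contains only the powers $v^{p+1},\dots,v^{2s+1}$. For large $\gamma$ all its coefficients are nonnegative:

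- Those of $v^{2m+2},\dots,v^{2s}$ have positive limits.
- That of $v^{2s+1}$ is the square of the coefficient of $x^{2s+1}$ in $G$.
- When $p$ is even, the coefficient of $v^{p+1}$ remains. Write $Ge^{-z}-Q=Cz^{p+1}+O(z^{p+2})$. Since $p+1\notin\Sigma'$, we have $\eta_d(p+1)\ne0$, so $C/\gamma^d$ has a nonzero limit. By (2.4), the coefficient of $(-z^2)^{p+1}$ in $B$ is $C^2+O(\gamma^d)$. This is positive for large $\gamma$ because $d\ge1$.

Thus $B\ge0$ on the imaginary axis, and $B=X\tilde X$ with $X$ real, $\deg X\le2s+1$, and $X=O(z^{p+1})$. The coefficients of $z^{2s+1}$ in $X$ and $G$ agree up to sign. Choose the sign of $X$ so that $\deg(G+X)\le2s$. The triple is admissible, and Theorem 2.1 supplies the method. ∎

We now complete the proof of Theorem 3.1. For $s=1$, the method $A=(\gamma)$, $b=c=1/2$, $b'=1$ has order two. Let $s\ge2$, and let $p$ be the claimed maximum.

If $p<2s$, then $\kappa\le\nu+1$. The method of Proposition 3.3 has at most $\kappa$ nonreal eigenvalues, and their number is even, so it is at most $\nu$.

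If $p=2s$, then $\nu\ge s-2$. Remark A.2 gives a method of order $2s$ with a real eigenvalue. Its number of nonreal eigenvalues is even and at most $s-1$, hence at most $\nu$.

The singly implicit assertion is the case $p=\lfloor(3s+1)/2\rfloor$, $\kappa=0$ of Proposition 3.3. ∎

## 4. Energy stable singly implicit methods

In this section $Q=(1-\gamma z^2)^s$. The stage system for (1.1) is then solved by $s$ subsolves with the one matrix $M+\gamma h_t^2F$.

**Theorem 4.1.** *Let $s\ge2$. For every sufficiently large $\gamma$, depending on $s$, the largest order of an energy stable $s$-stage singly implicit method with shift $\gamma$ is $\lfloor(4s+1)/3\rfloor$.*

Large shifts can give large error constants, so we also determine how small the shift can be.

**Theorem 4.2.** *There are absolute constants $C_0,C_1$ such that the following hold for all $s\ge2$.*

*(a) Let $p$ be the largest odd integer not exceeding $(4s+1)/3$. For every $\gamma\ge C_0/s^2$, there is an energy stable $s$-stage singly implicit method with shift $\gamma$ and order $p$ such that*
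$$\|R(iy)-E(iy)\|_2\le3\,(3\gamma y^2)^{(p+1)/2}\qquad\text{for all }y.$$

*(b) Every energy stable $s$-stage singly implicit method of order $p\ge1$ has $\gamma\ge1/(4s^2)$. If $\gamma s^2>1$, then*
$$\lfloor3p/2\rfloor\le2s+\frac{C_1s}{\log(\gamma s^2)}.$$

For $\gamma=C_0/s^2$, part (a) bounds the relative energy-norm error of a mode of frequency $\omega$ after $n$ steps by $3n(\sqrt{3C_0}\,\omega h_t/s)^{p+1}$, independently of the mesh. Part (b) shows that the ratio $4/3$ is asymptotically optimal whenever $\gamma s^2\to\infty$. We prove part (a) in Appendix B.

The constructions use the diagonal Padé numerators $P_n$ of the exponential, which have degree $n$ and satisfy $P_n(0)=1$ and
$$P_n(-z)e^z-P_n(z)=\frac{(-1)^nz^{2n+1}}{(2n)!}\int_0^1t^n(1-t)^ne^{tz}\,dt .\tag{4.1}$$
The idea of gaining stability by enlarging the shift comes from [1, 2].

### 4.1. Construction for Theorem 4.1

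Let $p=\lfloor(4s+1)/3\rfloor$. Then $p\ge3$, $m<s$, and $p+m\le2s$. Again put $x=\sqrt\gamma\,z$ and $v=-x^2$, and let $\varepsilon=\gamma^{-1/2}$. For real $w_0,\dots,w_m$, define
$$U:=\sum_{j=0}^mw_jx^jP_{s-j}(-\varepsilon x),\qquad V:=\sum_{j=0}^mw_jx^jP_{s-j}(\varepsilon x).$$
Both have degree at most $s$. Since $2s-m\ge p$, equation (4.1) gives $Ue^z-V=O(z^{p+1})$. We choose the $w_j$ to satisfy the $m+1$ equations
$$U\tilde U=Q+O(x^{2m+2}).\tag{4.2}$$

For $\varepsilon=0$, these equations say $W\tilde W=\sum_{k\le m}\binom skv^k$, where $W=\sum_jw_jx^j$. The right side is positive on the imaginary axis, so there is a real solution $W$ of degree $m$ with all zeros in the open left half-plane.

The Jacobian at this solution is the map $Y\mapsto Y\tilde W+\tilde YW$ on polynomials of degree at most $m$. If $Y$ is in its kernel, then $W$ divides $Y$, because $W$ and $\tilde W$ are coprime. Hence $Y$ is a constant multiple of $W$, and the constant must be zero. The implicit function theorem therefore solves (4.2) for all small $\varepsilon$.

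Since $V\tilde V-U\tilde U$ is even and $O(z^{p+1})$, both $Q-U\tilde U$ and $Q-V\tilde V$ are combinations of $v^{m+1},\dots,v^s$. Both tend to $\sum_{k>m}\binom skv^k$ as $\varepsilon\to0$, so their coefficients are positive for small $\varepsilon$. We may therefore write
$$Q=U\tilde U+X_1\tilde X_1=V\tilde V+X_2\tilde X_2,$$
where $X_1,X_2$ are real, have degree at most $s$, and are divisible by $z^{m+1}$. Set
$$G:=V\tilde U,\qquad X:=X_1X_2,\qquad H:=U\tilde U+V\tilde V .$$
Then $G\tilde G-X\tilde X=Q(H-Q)$ and $X=O(z^{p+1})$. Also,
$$G-Qe^z=\tilde U(V-Ue^z)-X_1\tilde X_1e^z=O(z^{p+1}).$$
Thus the triple is admissible. On the imaginary axis, the Cauchy–Schwarz inequality gives
$$|G|+|X|=|U||V|+|X_1||X_2|\le Q .$$
Theorem 2.1 and (2.3) yield the required method.

Optimality follows from Theorem 4.2(b). For large $\gamma$ it forces $\lfloor3p/2\rfloor\le2s$, which is equivalent to $3p\le4s+1$. ∎

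### 4.2. Proof of Theorem 4.2(b)

By (2.3), $\deg G\le2s$. Under the substitution $\sqrt\gamma\,y=\tan(\phi/2)$, the function $G(iy)/Q(iy)$ becomes a trigonometric polynomial of degree at most $s$, bounded by one. Its derivative at $\phi=0$ has modulus $1/(2\sqrt\gamma)$. Bernstein's inequality gives $\gamma\ge1/(4s^2)$.

Now let $\gamma s^2>1$ and $d:=2s-p\ge0$. Since $m-d=\lfloor3p/2\rfloor-2s$, we may assume $m>d$, and then $p>s$. On the imaginary axis, $QH=Q^2+|G|^2-|X|^2$. Together with (2.3), this gives
$$2|G|\le H\le2Q .$$

The matrix Fejér–Riesz theorem [20, Ch. 6] states that a matrix polynomial of degree at most $2s$ that is positive semidefinite on a line equals $YY^*$ there, for a square complex matrix polynomial $Y$ of degree at most $s$. Apply it to $\begin{pmatrix}H/2&G\\ \tilde G&H/2\end{pmatrix}$. We obtain polynomials $U_1,U_2,V_1,V_2$ of degree at most $s$ such that, on the imaginary axis,
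$$\sum_j|U_j|^2=\sum_j|V_j|^2=\tfrac12H,\qquad\sum_jV_j\overline{U_j}=G .$$
By (2.5), $\sum_j|U_je^z-V_j|^2=O(|z|^{2p+2})$ there. Hence $U_je^z-V_j=O(z^{p+1})$ for each $j$.

Fix one pair, call it $(U,V)$, and write $V=\sum_n\beta_nz^n$. Below, $C$ denotes absolute constants. A polynomial of degree at most $s$ that is bounded by one on $[-1,1]$ has coefficients bounded by $C^s$. Since $|V(iy)|^2\le(1+\gamma y^2)^s$, it follows that $|\beta_n|\le C^s\gamma^{n/2}$.

As in (3.1), $Ue^z=\sum_n\eta(n)z^n/n!$ with $\deg\eta\le s$. Here $\eta(n)=n!\,\beta_n$ for $n\le s$, and $\eta(n)=0$ for $s<n\le p$. Interpolate $\eta$ at the $s+1$ integers $0,\dots,d,s+1,\dots,p$. On $[0,2s]$, each Lagrange basis polynomial is bounded by $(2s)^s2^s/s!\le C^s$. Also $j!/n!\le e^ss^{j-n}$ for $0\le j,n\le s$. Therefore
$$|\beta_n|\le C^s\max_{j\le d}\gamma^{j/2}s^{j-n}=C^s\gamma^{d/2}s^{d-n},\qquad0\le n\le s .$$

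The coefficient of $y^{2m}$ in $H(iy)/2$ is thus at most $C^s\gamma^ds^{2d-2m}$. Since $H/2=Q+O(z^{p+1})$, this coefficient equals $\binom sm\gamma^m\ge\gamma^m$. Hence $(\gamma s^2)^{m-d}\le C^s$, which is the claim. ∎

## 5. Conclusions

We have determined the largest order of an RKN method with a given number of nonreal eigenvalues. At order $2s$, at least $s-2$ eigenvalues must be nonreal, so the stage coupling treated in [5] cannot be removed by a different choice of coefficients when $s\ge3$. With only real eigenvalues, the order can reach $\lfloor3s/2\rfloor+1$. Order $\lfloor(4s+1)/3\rfloor$ is compatible with unconditional energy stability and a single positive definite subsolve matrix.

We have not determined the best energy stable order over all real spectra. It lies between these two values. Our matching upper bounds cover only singly implicit methods: exactly for large shifts, and asymptotically when $\gamma s^2\to\infty$. All orders here are classical, and we have not studied order reduction for stiff forced problems. Finally, our value of $C_0$ is far from optimal, and we do not claim that these methods outperform preconditioned Gauss methods in practice.

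## Appendix A. Proof of Theorem 2.1

The passage from linear to nonlinear order adapts Butcher's simplifying assumptions and the idea of the $W$-transformation [10, §IV.5].

Let $c$ and $b'$ be the $s$ Gauss nodes and weights on $[0,1]$, and let $b_i=b_i'(1-c_i)$. Put $\langle\mathbf x,\mathbf y\rangle=\sum_ib_i'x_iy_i$, and let $A^*$ be the adjoint of $A$ in this inner product. Define
$$J\varphi(t):=\int_0^t(t-\tau)\varphi(\tau)\,d\tau,\qquad J^*\psi(t):=\int_t^1(\tau-t)\psi(\tau)\,d\tau .$$

**Lemma A.1.** *Let $n=\lceil p/2\rceil$ satisfy $2\le n\le s$. The method has order $p$ if, for polynomials $\varphi$ and $\psi$,*

- *(C) $A\varphi(c)=(J\varphi)(c)$ when $\deg\varphi\le n-3$;*
- *(D) $A^*\psi(c)=(J^*\psi)(c)$ when $\deg\psi\le n-3$;*
- *(E) $\langle\psi(c),A\varphi(c)\rangle=\int_0^1\psi\,J\varphi$ when $\deg\varphi,\deg\psi\le n-1$ and $\deg\varphi+\deg\psi\le p-3$.*

*Proof.* We recall the order conditions [9, §II.14]. A special Nyström tree $\theta$ consists of an integer $l\ge0$ and a possibly empty list of branches $\theta_1,\dots,\theta_r$, which are again such trees. With componentwise products, set
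$$\Phi_\theta=c^l\prod_iA\Phi_{\theta_i},\qquad\varphi_\theta=t^l\prod_iJ\varphi_{\theta_i},\qquad|\theta|=\deg\varphi_\theta=l+\sum_i(|\theta_i|+2).$$
The method has order $p$ if
$$\langle\psi(c),\Phi_\theta\rangle=\int_0^1\psi\,\varphi_\theta\qquad\text{whenever }\deg\psi+|\theta|\le p-1,\tag{A.1}$$
for $\psi=1$ and $\psi=1-t$. We prove (A.1) for every polynomial $\psi$, by induction on $|\theta|$.

Repeated use of (C) gives $A\Phi_\theta=(J\varphi_\theta)(c)$ for $|\theta|\le n-3$, and $\Phi_\theta=\varphi_\theta(c)$ for $|\theta|\le n-1$. Since $|\theta|<2n$ in (A.1), at most one branch has $|\theta_i|\ge n-2$. If there is none, (A.1) follows from the exactness of Gauss quadrature.

Otherwise, call that branch $\theta_1$ and absorb the other factors into $\psi$, obtaining a polynomial $\psi_1$. The left side of (A.1) becomes $\langle\psi_1(c),A\Phi_{\theta_1}\rangle$, where
$$\deg\psi_1+|\theta_1|\le p-3\le2n-3 .$$
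In particular, $\deg\psi_1\le n-1$. If $|\theta_1|\le n-1$, apply (E). If not, then $\deg\psi_1\le n-3$, and we apply (D) followed by the induction hypothesis for $\theta_1$ and $J^*\psi_1$. ∎

**Remark A.2.** Let $s\ge2$, and identify $\mathbb R^s$ with the polynomials of degree less than $s$ through their values at $c$. Let $\Pi$ be the $L^2(0,1)$ projection onto this space, and let $\Pi'$ be the projection onto the shifted Legendre polynomial of degree $s-1$. For every real $\lambda$, the matrix $A=\Pi J+\lambda\Pi'$ satisfies (C), (D), and (E) with $p=2s$. For large $\lambda$, the matrix $A/\lambda$ has exactly one eigenvalue near $1$, which must be real.

*Proof of Theorem 2.1.* Consider any method of order $p$. By (2.1), the entries of $QZ$ are polynomials of degree at most $s$ in $w$. So is
$$Q\det Z=\det\begin{pmatrix}I-wA&(\mathbf 1\;\;c)\\-w(b\;\;b')^T&Z(0)\end{pmatrix},$$
since only $s$ columns involve $w$. This gives conditions 1 and 2 of admissibility, with $H=Q+Q\det Z$. Condition 3 says that $R-E=O(z^{p+1})$, which follows from the order.

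Define vectors by
$$\mathbf x_0=\mathbf 1,\quad\mathbf x_1=c,\quad\mathbf x_{k+2}=A\mathbf x_k,\qquad\mathbf y_0=b',\quad\mathbf y_1=b,\quad\mathbf y_{j+2}=A^T\mathbf y_j .$$
Expanding (2.1) shows that condition 3 is equivalent to
$$\mathbf y_j^T\mathbf x_k=\frac1{(j+k+1)!}=\int_0^1\frac{(1-t)^j}{j!}\,\frac{t^k}{k!}\,dt,\qquad j+k\le p-1.\tag{A.2}$$
With $n=\lceil p/2\rceil$, the matrix of these numbers for $j,k<n$ is nonsingular, since it pairs two bases of the polynomials of degree less than $n$. Hence $n\le s$, that is, $p\le2s$.

Conversely, take an admissible triple with $p\ge3$, and recover $Z$ from the even and odd parts of (2.2). The entries of $QZ$ and the function $Q\det Z$ are polynomials of degree at most $s$ in $w$, and $Z(0)$ is the constant matrix in (2.1). Thus all minors of the strictly proper matrix $Z(1/x)-Z(0)$ have denominators dividing $\chi(x):=\sum_kQ_kx^{s-k}$.

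The minimal realization theorem [12, Ch. 6] states that a strictly proper real rational matrix can be written as $Y_1^T(xI-A)^{-1}Y_2$ with real matrices, where $\det(xI-A)$ is the monic least common denominator of all its minors. After adding a decoupled block if necessary, we have $A\in\mathbb R^{s\times s}$ with characteristic polynomial $\chi$ and
$$Z(w)=Z(0)+w\,(\mathbf y_1\;\;\mathbf y_0)^T(I-wA)^{-1}(\mathbf x_0\;\;\mathbf x_1).$$
Extend these four vectors by the recursions above. Then (A.2) holds, and so $2\le n\le s$.

Now let $c,b'$ be the Gauss nodes and weights, and put $\hat{\mathbf x}_k=c^k/k!$ and $\hat{\mathbf y}_j=b'(1-c)^j/j!$, componentwise. For $j,k<n$ we have $\hat{\mathbf y}_j^T\hat{\mathbf x}_k=\mathbf y_j^T\mathbf x_k$. Because this matrix is nonsingular,
$$\mathbb R^s=\operatorname{span}\{\mathbf x_k\}_{k<n}\oplus\{\mathbf y_j\}_{j<n}^\perp,$$
and the same holds for the hatted vectors. Choose an invertible $L$ that maps $\mathbf x_k$ to $\hat{\mathbf x}_k$ for $k<n$ and maps the second summand onto its hatted counterpart. Then $\hat{\mathbf y}_j^TL=\mathbf y_j^T$ for $j<n$.

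The method with matrix $LAL^{-1}$, nodes $c$, and weights $b=\hat{\mathbf y}_1$, $b'=\hat{\mathbf y}_0$ has the prescribed $Q$ and $Z$. The recursions give (C) and (D), and (A.2) gives (E). By Lemma A.1 it has order $p$. ∎

## Appendix B. Proof of Theorem 4.2(a)

Here $p=2m+1$ with $m=\lfloor(2s-1)/3\rfloor\ge1$. Hence
$$3m+1\le2s,\qquad s-m\ge(s+1)/3,\qquad m+1\ge2s/3 .$$
Put $L=\gamma s^2$ and $v=\gamma y^2$. Throughout, "large $L$" means larger than an absolute constant.

**Step 1: the construction.** There is a unique expansion
$$Q(iy)=(1+v)^s=\sum_{k=0}^st_k,\qquad t_k:=\lambda_k\,y^{2k}\,|P_{s-k}(iy)|^2 .$$
Let $S:=\sum_{k\le m}t_k$ and $T:=Q-S$, regarded as even polynomials in $z=iy$. Define
$$G:=\sum_{k=0}^m\lambda_k(-z^2)^kP_{s-k}(z)^2,\qquad H:=2S .$$
Suppose that, on the imaginary axis,
$$\lambda_0,\dots,\lambda_m\ge0,\qquad T\ge0,\qquad S^2-|G|^2\le T^2.\tag{B.1}$$
Then $|G|\le S$, so
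$$G\tilde G-Q(H-Q)=T^2-(S^2-|G|^2)$$
lies between $0$ and $T^2$. Factor it as $X\tilde X$. We obtain $|X|\le T$, and hence (2.3). Since $T=O(z^{p+1})$, also $X=O(z^{p+1})$. By (4.1), $G-Se^z=O(z^{2s+1})$, so $G-Qe^z=O(z^{p+1})$.

Thus (B.1) gives an admissible triple and an energy stable method of order $p$. Steps 2–4 verify (B.1).

**Step 2: the coefficients $\lambda_k$.** The formula for the squared modulus of a spherical Hankel function [7] reads
$$|P_n(iy)|^2=\Big(\frac{n!}{(2n)!}\Big)^2\sum_{j=0}^n\frac{(n+j)!\,(2j)!}{(n-j)!\,j!^2}\,y^{2(n-j)}.\tag{B.2}$$
The triangular matrices with entries
$$\frac{(n+j)!}{(n-j)!\,j!^2}\qquad\text{and}\qquad\frac{(-1)^{j-n}(2n+1)\,j!^2}{(j-n)!\,(j+n+1)!}$$
are mutually inverse: they convert between the powers $t^j$ and the Legendre polynomials evaluated at $1+2t$. Inverting (B.2) and substituting in $Q=y^{2s}(\gamma+y^{-2})^s$ gives, with $n=s-k$ and $\xi=1/(4\gamma)$,
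$$\lambda_k=\binom sk\gamma^k\sum_{r=0}^k\binom kr\frac{(-\xi)^r}{(n+\frac12)_r\,(2n+2)_r}.\tag{B.3}$$
Here $(a)_r$ is the rising factorial.

Let $k\le\min\{s,\,m+1+s/12\}$. The numbers $\sigma_j=n+\frac12+j$ and $\tau_j=2n+2+j$ are then at least $s/6$ for $j\ge0$. Put $f_j={}_1F_2(j-k;\sigma_j,\tau_j;\xi)$, so that $f_k=1$ and $f_0$ is the sum in (B.3). For $0\le j<k$, the hypergeometric differential equation gives
$$f_j=\Big(1-\frac\xi{\sigma_j\tau_j}\Big)f_{j+1}-\frac{(k-j-1)(\sigma_j+\tau_j+1)\,\xi}{(\sigma_j)_2(\tau_j)_2}f_{j+2}+\frac{(k-j-1)(k-j-2)\,\xi^2}{(\sigma_j)_3(\tau_j)_3}f_{j+3}.$$
Terms with index above $k$ have zero coefficient. We have $\xi/(\sigma_j\tau_j)\le9/L$, and the fraction multiplying $f_{j+2}$ is at most $108/L$. For $L\ge450$, downward induction yields $f_j\ge f_{j+1}/2>0$. Hence
$$2^{-s}\gamma^k\le\lambda_k\le\binom sk\gamma^k,\qquad k\le\min\{s,\,m+1+s/12\}.\tag{B.4}$$
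The upper bound follows by comparing coefficients of $y^{2k}$ in the expansion of $Q$, since (B.2) has positive coefficients.

**Step 3: a lower bound for $T$.** Write $S=\sum_jS_jv^j$. Then $S_j\ge0$ for all $j$, and $S_j=\binom sj$ for $j\le m$. In (B.2), the ratio of the coefficient with index $j-1$ to that with index $j$ is
$$\frac{j}{2(2j-1)(n+j)(n-j+1)}\le\frac1{2n(n-j+1)}.$$
Every term of $S$ has $n\ge s-m\ge s/3$. It follows that $S_{m+l}\le\frac{3s}{2Ll}S_{m+l-1}$, and so
$$S_{m+l}\le2^s\,\frac{(3s/(2L))^l}{l!},\qquad1\le l\le s-m.\tag{B.5}$$

If $l\ge s/12$ and $L$ is large, this is at most $2^s(18e/L)^{s/12}\le1$. The coefficient $\binom s{m+l}-S_{m+l}$ of $v^{m+l}$ in $T$ is then nonnegative. If $1\le l\le1+s/12$, this coefficient is at least $2^{-s}$, by (B.4) and $T=\sum_{k>m}t_k$. Therefore
$$T\ge2^{-s}v^{m+1}.\tag{B.6}$$

**Step 4: the last inequality in (B.1).** If $v\ge512$, then (B.5) gives
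$$S\le v^s\,2^s\,512^{-(s-m)}e^{768s/L}\le v^s\,4^{-s}e^{768s/L}\le Q/2$$
for large $L$. Thus $S\le T$, which suffices.

Now let $v\le512$. The numbers $r_k=P_{s-k}(iy)/P_{s-k}(-iy)$ have modulus one, and $G=\sum_{k\le m}t_kr_k$. Set
$$\Xi:=S\sum_{k\le m}t_k\,|r_k-e^{iy}|^2 .$$
The weighted mean of the $r_k$ minimizes their mean square deviation, so $S^2-|G|^2\le\Xi$.

For $k\le m$ and $n=s-k$, we have $2n+1\ge2s/3$. By (4.1) and (B.4),
$$t_k\,|r_k-e^{iy}|^2\le\binom skv^k\frac{y^{4n+2}}{(2n+1)!^2}\le\binom sk\,v^{2s-k+1}\Big(\frac{17}L\Big)^{2n+1}.$$
The exponent $2s-k+1$ lies between $2m+2$ and $2m+2+2s$, and $S\le Q\le513^s$. For large $L$, (B.6) therefore gives
$$\Xi\le(2\cdot513\cdot512^2)^s\,(17/L)^{2s/3}\,v^{2m+2}\le4^{-s}v^{2m+2}\le T^2 .$$
This completes the proof of (B.1).

**Step 5: the error bound.** For $v\le512$, the Cauchy–Schwarz inequality gives $|G-Se^{iy}|^2\le\Xi\le T^2$. Hence
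$$\|R-E\|_2=\frac{|G-Qe^{iy}|+|X|}Q\le\frac{3T}Q .$$
Moreover,
$$T\le\sum_{j>m}\binom sjv^j\le\binom s{m+1}v^{m+1}Q\le(3v)^{m+1}Q,$$
because $2^s\le3^{m+1}$. This is the stated bound. For $v\ge512$, it follows from $\|R-E\|_2\le2$. ∎

## Appendix C. Some specific methods

For a given $s$, one can compute the $\lambda_k$ from (B.3) and check (B.1) directly. Appendix A then converts the triple into a tableau.

For $s=2$ and $p=3$, we have $\lambda_1=2\gamma-\frac1{12}$ and $\lambda_2=\gamma^2-\frac\gamma2+\frac1{72}$. Also $T=\lambda_2y^4$ and $S^2-|G|^2=\lambda_1y^8/144$. Condition (B.1) becomes $\lambda_1\ge0$ and $12\lambda_2\ge\sqrt{\lambda_1}$. Equality holds at $\gamma=\big((3+\sqrt3)/6\big)^2$, the square of the diagonal entry of the classical A-stable two-stage diagonally implicit method of order three.

The first case beyond the bound $s+1$ is $s=5$, $p=7$. For $\gamma=1/3$,
$$G=P_5^2-\tfrac{59}{36}\,z^2P_4^2+\tfrac{9545}{9072}\,z^4P_3^2-\tfrac{8933}{28224}\,z^6P_2^2 .$$
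With the rational coefficients rounded to four digits,
$$T=y^8\,(0.03358+0.001844\,y^2),\qquad S^2-|G|^2=10^{-7}y^{16}\,(6.105+9.959\,y^2+6.426\,y^4).$$
Each nonzero coefficient of $T^2$ is more than five times the corresponding coefficient of $S^2-|G|^2$, so (B.1) holds. This gives an energy stable method of order seven whose stage system requires five subsolves with $M+\frac13h_t^2F$.
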